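\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\tA}{\tilde{A}}
\newcommand{\g}{\tilde{g}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sk}{\mathcal{S}_k}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\col}{col}

\title{Exact Rates and Acceleration in a Flexible Framework\\ for Strictly Convex Quadratic Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MacDonald, Murray and Tappenden proved a linear convergence bound for all methods that minimize a strictly convex quadratic over a subspace containing the gradient, and then scale the step by a relaxation parameter $\omega\in(0,2)$. This paper replaces that bound by the exact worst-case rate. The rate is found for every $\omega$, every condition number $\kappa$ and every $m\geq1$, when the subspace contains the last $m$ gradients and the last $m-1$ steps, and is otherwise arbitrary. For $m=1$, which is the original setting, it is $\max\{|1-\omega|,(\kappa-1)/(\kappa+1)\}$. For fixed $m\geq2$, under-relaxation gives acceleration: the rate is $1-\Theta(1/\kappa)$ at $\omega=1$, but $1-(2\cos\frac{\pi}{2m}+o(1))/\sqrt\kappa$ at the best $\omega$. The results allow symmetric preconditioning, and they also give the exact rate of the relaxed $s$-gradient methods of Forsythe.
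\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{quadprob}
\min_{z\in\R^n} f(z)=\tfrac12z^TAz-z^Tb,
\end{equation}
with $A$ symmetric and positive definite. Many iterative methods for \eqref{quadprob} select a few directions at each iteration, and minimize a norm of the gradient over their span. Examples are steepest descent, Conjugate Gradients (CG) \cite{HS} and Forsythe's $s$-gradient methods \cite{Forsythe}. The Flexible Scheme of MacDonald, Murray and Tappenden \cite{MMT} contains all of these. It asks only that the span contain the current gradient, and it allows a preconditioner and a relaxation parameter $\omega\in(0,2)$. Their main result \cite[Theorem~10]{MMT}, which builds on \cite{MMT24}, shows that each iteration multiplies the squared norm of the gradient by at most
\begin{equation}\label{oldrate}
c(\omega)=(1-\omega)^2+\omega(2-\omega)q^2,\qquad q=\frac{\kappa-1}{\kappa+1},
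\end{equation}
where $\kappa$ is the condition number after preconditioning. Behling, Guigues and Oviedo \cite[Theorem~2.8]{BGO} recently obtained a bound of the same form for the under-relaxed method of ellipcenters, which searches the same plane as Forsythe's $s=2$ method. There $q$ is replaced by $(\kappa-1)^2/(\kappa^2+6\kappa+1)$.

Both bounds look at one iteration at a time. They are smallest at $\omega=1$, and they gain nothing from directions kept from earlier iterations. Yet relaxation often helps in practice \cite{RS,MMT,BGO}. For steepest descent alone, its effect has been studied through the dynamics of the normalized gradient \cite{PWZ,HPWZ}, where $q$ and $|1-\omega|$ arise as the rates of stationary regimes.

Keeping earlier directions does not by itself give a fast method. CG has the rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, but the proof relies on a Krylov structure that one additional direction can destroy. Crowder and Wolfe \cite{CW} and Powell \cite{Powell} showed that a nonstandard first direction can leave CG only linearly convergent. For general smooth strongly convex functions, Kuruzov, Dorofeev and Gasnikov \cite{KDG} proved that unrelaxed minimization over the last $m$ gradients and steps is accelerated if and only if $m$ is at least of order $\sqrt\kappa$. For shorter windows they give a lower bound of order $\kappa/m$ on the iterations per digit, using functions that are not quadratic. Accelerated guarantees that survive additional directions are also known when the span contains a specially maintained aggregate of the whole history \cite{NZ,KV,DT,KDG}.

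This paper determines the exact worst-case rate $\rho_m(\kappa,\omega)$ of the Flexible Scheme when the span contains the last $m$ gradients and the last $m-1$ steps, together with any other directions (Theorem~\ref{thm:main}). Rates refer to the norm, so $\rho_m^2$ is to be compared with $c(\omega)$. There are three main consequences.
\begin{enumerate}
\item Under the hypotheses of \cite{MMT}, which are the case $m=1$, the rate is $\max\{|1-\omega|,q\}$. Its square is strictly smaller than $c(\omega)$ for every $\omega\neq1$, and it is attained for every matrix.
\item For $m\geq2$, up to absolute constant factors,
\[
1-\rho_m\asymp\min\Big\{\omega,\ 2-\omega,\ \frac1{\sqrt\kappa},\ \frac{m+1/\omega}{\kappa}\Big\}.
\]
Thus under-relaxation acts like $1/\omega$ further iterations of memory. With three prescribed directions and $\omega=\kappa^{-1/2}$, the squared norm falls by a factor $\epsilon$ within $\lceil\frac12\sqrt\kappa\ln(3\kappa/\epsilon)\rceil$ iterations, whatever other directions are used. Bound \eqref{oldrate} gives order $\kappa^{3/2}\ln(1/\epsilon)$ for this $\omega$, and order $\kappa\ln(1/\epsilon)$ at best.
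\item For fixed $m\geq2$ and the best $\omega$, one has $1-\rho_m\sim2\cos(\frac\pi{2m})/\sqrt\kappa$. The corresponding value for CG, with no additional directions allowed, is $2/\sqrt\kappa$.
\end{enumerate}

Several of the tools come from earlier work. Replacing a subspace search by its orthogonality conditions follows Drori and Taylor \cite{DT}. Slow trajectories that are orbits of a scaled orthogonal map are used in \cite{KDG}, and trigonometric moment conditions appear in the study of windowed Anderson acceleration, a different iteration, by Lerman and Zhang \cite{LZ}. The eigenvalue calculation in Lemma~\ref{lem:eig} is of a classical type \cite{KMS,GS}; see also \cite{Gaaya}.

\subsection{Notation and Preliminaries}

Given a preconditioner $P^{-1}$, put $\tA=P^{-1}AP^{-T}$, $\tilde b=P^{-1}b$ and $x^*=\tA^{-1}\tilde b$. An iterate $x_k$ represents the point $z_k=P^{-T}x_k$, and its preconditioned gradient is $\g_k=\tA x_k-\tilde b$. The following is assumed throughout.

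\begin{assumption}
The matrix $A$ is symmetric positive definite, $P$ is nonsingular, and the condition number $\kappa$ of $\tA$ exceeds $1$.
\end{assumption}

The Euclidean inner product and norm are $\ip\cdot\cdot$ and $\|\cdot\|$, and $\|v\|_H^2=v^THv$ for positive semidefinite $H$. For a fixed real $\ell$ and $\omega\in(0,2)$, write
\[
E_k=\|\g_k\|^2_{\tA^{2\ell-1}},\qquad \tau=1-\omega.
\]
When $\ell=0$, $E_k=2(f(z_k)-\min f)$.

\subsection{Paper outline}

Section~\ref{sec:scheme} defines the scheme with memory and proves the exact rate. Section~\ref{sec:algs} applies the result to several families of algorithms. Section~\ref{sec:num} tabulates some values of the rates, and Section~\ref{sec:conc} concludes.

\section{A flexible scheme with memory}\label{sec:scheme}

\begin{definition}\label{def:scheme}
Fix $\ell\in\R$, $\omega\in(0,2)$ and an integer $m\geq1$. A \emph{run with memory $m$} is a sequence
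\begin{equation}\label{update}
x_{k+1}=x_k-\omega P^{-1}W_ka_k,\qquad a_k=\arg\min_a\|\g_k-\tA P^{-1}W_ka\|^2_{\tA^{2\ell-1}},
\end{equation}
where each $W_k$ has full column rank, and $\col(P^{-1}W_k)$ contains the \emph{required directions}
\[
\g_j\quad\text{and}\quad x_k-x_j,\qquad j\in J_k:=\{\max(0,k-m+1),\dots,k\}.
\]
The run \emph{uses optional directions} at iteration $k$ if $\col(P^{-1}W_k)$ is larger than their span.
\end{definition}

At most $2m-1$ directions are required. The optional ones may be chosen in any way, and their number may vary. For $m=1$ this is the Flexible Scheme of \cite[Definition~8]{MMT}.

A change of variables removes $P$ and $\ell$. Let
\[
u_k=\tA^{\ell+1/2}(x_k-x^*),\qquad B=\tA/\lambda_{\min}(\tA),\qquad \Sk=\tA^{\ell+1/2}\col(P^{-1}W_k),
\]
and let $\Pi_k$ be the orthogonal projector onto $\Sk$. Then $E_k=\|u_k\|^2$, the spectrum of $B$ lies in $[1,\kappa]$, and \eqref{update} becomes
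\begin{equation}\label{proj}
u_{k+1}=u_k-\omega\Pi_ku_k.
\end{equation}
The requirement is that $\Sk$ contain $Bu_j$ and $u_k-u_j$ for $j\in J_k$.

\begin{lemma}\label{lem:orth}
Put $v_k=u_{k+1}-\tau u_k$. Every run with memory $m$ satisfies
\begin{equation}\label{orth}
\ip{v_k}{Bu_j}=0,\qquad \ip{v_k}{u_{k+1}-u_j}=0\qquad(k\geq0,\ j\in J_k).
\end{equation}
Conversely, a sequence of nonzero vectors satisfying \eqref{orth} comes from a run with memory $m$, with $\Sk=\operatorname{span}\{Bu_j,\,u_{k+1}-u_j:j\in J_k\}$.
\end{lemma}
\begin{proof}
By \eqref{proj}, $v_k=\omega(I-\Pi_k)u_k$ is orthogonal to $\Sk$, and $u_{k+1}-u_k\in\Sk$. This gives \eqref{orth}. Conversely, the stated space contains the required vectors and is orthogonal to $v_k$. Projecting $\omega u_k=v_k-(u_{k+1}-u_k)$ onto it gives \eqref{proj}. Take the columns of $W_k$ to be a basis of $P\tA^{-\ell-1/2}\Sk$.
\end{proof}

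The rate is defined through a scalar equation. For $|a|<1$, let $\phi_a$ be the increasing bijection of $[0,\pi]$ given by
\[
\tan\frac{\phi_a(\theta)}2=\frac{1+a}{1-a}\tan\frac\theta2,\qquad\text{equivalently}\qquad e^{i\phi_a(\theta)}=\frac{e^{i\theta}-a}{1-ae^{i\theta}}.
\]

\begin{definition}\label{def:rate}
For $r\in(|\tau|,1)$ put $t=\tau/r$. For $j=1,\dots,m+1$, let $\theta_j\in(0,\pi)$ be the unique solution of
\begin{equation}\label{phase}
m\theta+\phi_r(\theta)+\phi_t(\theta)=j\pi,
\end{equation}
and let $\sigma_j=1+r^2-2r\cos\theta_j$. Define
\[
K_m(r)=\frac{\sigma_{m+1}}{\sigma_1},\qquad \rho_m(\kappa,\omega)=\inf\{r\in(|\tau|,1):K_m(r)\geq\kappa\}.
\]
\end{definition}

The left side of \eqref{phase} increases strictly from $0$ to $(m+2)\pi$, and it is continuous in $(r,\theta)$. Hence $0<\sigma_1<\dots<\sigma_{m+1}<4$, and $K_m$ is continuous and larger than $1$. Lemma~\ref{lem:small} below shows that the set defining $\rho_m$ is not empty.

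\subsection{Theoretical properties}

The idea of the proof is to sum \eqref{orth} over the whole run with weights $r^{-2k}$. The resulting correlations of the iterates turn out to be combinations of two fixed sequences $\mu$ and $\nu$, whatever the optional directions are. The upper and the lower bound then both follow from the generalized eigenvalues of two Toeplitz matrices.

Fix $r\in(|\tau|,1)$ and $t=\tau/r$, and put $D(\zeta)=(1-r\zeta)(1-t\zeta)$. In all integrals, $\zeta=e^{i\theta}$ and $\theta$ runs over $[-\pi,\pi]$. Define the even real sequences
\[
\mu_d=\frac1{2\pi}\int\frac{\zeta^d\,d\theta}{|D(\zeta)|^2},\qquad
\nu_d=\frac1{2\pi}\int\frac{\zeta^d\,|1-r\zeta|^2\,d\theta}{|D(\zeta)|^2}=\frac{t^{|d|}}{1-t^2}.
\]
For an even real sequence $\gamma=(\gamma_d)_{|d|\leq m}$, let $\T(\gamma)=(\gamma_{h-h'})_{h,h'=0}^m$ and
\[
(\Delta\gamma)_d=r^{-d}(\gamma_{d+1}-t\gamma_d),\qquad d=-1,0,\dots,m-1.
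\]
The matrix $\T(\mu)$ is positive definite, because $|D|^{-2}>0$.

\begin{lemma}\label{lem:delta}
The linear map $\Delta$ is injective on even sequences, and
\[
\Delta\mu=\frac{r}{\omega(1-r^2)}(1,\dots,1),\qquad \Delta\nu=(r,0,\dots,0),\qquad (1-t^2)\mu_0=\frac{2-\omega}{\omega(1-r^2)}.
\]
\end{lemma}
\begin{proof}
If $\Delta\gamma=0$, then $\gamma_0=t\gamma_1$ and $\gamma_1=t\gamma_0$. So $\gamma_0=0$, and then $\gamma=0$ by recursion. For $d\geq-1$, Cauchy's formula gives
\[
\mu_{d+1}-t\mu_d=\frac1{2\pi}\int\frac{\zeta^{d+1}\,d\theta}{D(\zeta)(1-r\bar\zeta)}=\frac{r^{d+1}}{D(r)}=\frac{r^{d+1}}{\omega(1-r^2)}.
\]
This gives $\Delta\mu$. Adding $t$ times the case $d=0$ to the case $d=-1$ gives $\mu_0$. The value of $\Delta\nu$ is immediate.
\end{proof}

Below, a vector $p=(p_0,\dots,p_m)\in\R^{m+1}$ is identified with the polynomial $p(\zeta)=\sum_hp_h\zeta^h$.

\begin{lemma}\label{lem:eig}
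For $j=1,\dots,m+1$ there is $p^{(j)}\in\R^{m+1}$ with
\[
\T(\nu)p^{(j)}=\sigma_j\T(\mu)p^{(j)}\qquad\text{and}\qquad p^{(j)}(t)\neq0.
\]
Hence $\sigma_1,\dots,\sigma_{m+1}$ are all the generalized eigenvalues of this pair of matrices.
\end{lemma}
\begin{proof}
The real polynomial
\[
R_j(\zeta)=\zeta^m(\zeta-r)(\zeta-t)-(-1)^jD(\zeta)
\]
has degree $m+2$, and it vanishes at $e^{\pm i\theta_j}$ by \eqref{phase}. So $p^{(j)}=R_j/(\zeta^2-2\zeta\cos\theta_j+1)$ is a real polynomial of degree $m$. It is nonzero at $t$, because $R_j(t)=\pm D(t)\neq0$. On the unit circle,
\[
(|1-r\zeta|^2-\sigma_j)\,p^{(j)}(\zeta)=-r\bar\zeta R_j(\zeta),\qquad R_j(\zeta)=\zeta^{m+2}D(\bar\zeta)-(-1)^jD(\zeta).
\]
Therefore, for $0\leq h\leq m$, entry $h$ of $(\T(\nu)-\sigma_j\T(\mu))p^{(j)}$ equals
\[
-\frac r{2\pi}\int\left(\frac{\zeta^{m+1-h}}{D(\zeta)}-(-1)^j\frac{\bar\zeta^{\,h+1}}{D(\bar\zeta)}\right)d\theta.
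\]
Both terms integrate to zero, since $1/D$ is analytic on the closed unit disc and both exponents are positive.
\end{proof}

\begin{lemma}\label{lem:small}
For fixed $r$ and $\omega$, both $\sigma_{m+1}$ and $K_m(r)$ are nondecreasing in $m$. Moreover:
\begin{itemize}
\item[(i)] $K_1(r)=(1+r)/(1-r)$;
\item[(ii)] for $m=2$, one has $\sigma_1+\sigma_3=1+\omega+r^2$, $\ \sigma_1\sigma_3=\omega(1-r^2)$ and $\sigma_3>1$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:eig}, $\sigma_1$ and $\sigma_{m+1}$ are the minimum and maximum of $p^T\T(\nu)p/p^T\T(\mu)p$ over nonzero polynomials of degree at most $m$. This gives the monotonicity. For $m=1$,
\[
R_1=(\zeta+1)\big(\zeta^2-(r+t+\omega)\zeta+1\big),\qquad R_2=(\zeta-1)\big(\zeta^2-(r+t-\omega)\zeta+1\big),
\]
so $\sigma_1=\omega(1-r)$ and $\sigma_2=\omega(1+r)$. For $m=2$ and $\xi=\zeta+1/\zeta$,
\[
R_1=R_3=\zeta^2\big(\xi^2-(r+t)\xi-2\omega\big).
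\]
Thus $2\cos\theta_1$ and $2\cos\theta_3$ have sum $r+t$ and product $-2\omega$. In particular $\cos\theta_3<0$, and (ii) follows.
\end{proof}

The next lemma is the upper bound.

\begin{lemma}\label{lem:upper}
Let $B$ be any symmetric matrix with spectrum in $[1,\kappa]$, let $(u_k)$ satisfy \eqref{orth}, and suppose that $K:=K_m(r)\geq\kappa$. Then $\|u_N\|^2\leq Cr^{2N}\|u_0\|^2$ for all $N\geq0$, where $C$ depends only on $m,\omega,\kappa,r$. If $K>\kappa$, one may take
\[
C=\frac{\omega(2-\omega)}{1-r^2}\cdot\frac{\kappa(K-1)}{K-\kappa}.
\]
\end{lemma}
\begin{proof}
Fix $N$. Keep $u_0,\dots,u_N$, put $u_k=u_0$ for $k<0$, and redefine $u_k=\tau^{k-N}u_N$ for $k>N$. For this two-sided sequence, $v_k=\omega u_0$ when $k<0$ and $v_k=0$ when $k\geq N$. For all $k\in\Z$ and $0\leq d\leq m-1$,
\begin{equation}\label{orthZ}
\ip{v_k}{u_{k+1}-u_{k-d}}=0,\qquad
\ip{v_k}{Bu_{k-d}}=\begin{cases}0,&k\geq0,\\ \omega\|u_0\|_B^2,&k<0.\end{cases}
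\end{equation}
This is clear for $k<0$ and for $k\geq N$. For $0\leq k<N$ it is \eqref{orth} with $j=\max(0,k-d)$.

The vectors $y_k=r^{-k}u_k$ decay geometrically as $k\to\pm\infty$, because $|\tau|<r<1$. So the even sequences
\[
\gamma_d=\sum_{k\in\Z}\ip{y_k}{y_{k-d}},\qquad \eta_d=\sum_{k\in\Z}\ip{y_k}{By_{k-d}}\qquad(|d|\leq m)
\]
are well defined. Since $y_{k+1}-ty_k=r^{-k-1}v_k$,
\[
(\Delta\gamma)_d=\sum_{k\in\Z}r^{-2k-1}\ip{v_k}{u_{k-d}},\qquad (\Delta\eta)_d=\sum_{k\in\Z}r^{-2k-1}\ip{v_k}{Bu_{k-d}}.
\]
By \eqref{orthZ}, the first sum is the same for all $-1\leq d\leq m-1$. The second equals $\omega\|u_0\|_B^2\,r/(1-r^2)$ for $0\leq d\leq m-1$. Lemma~\ref{lem:delta} now gives real numbers $\alpha$ and $\chi$ with
\begin{equation}\label{span}
\gamma=\alpha\mu,\qquad \eta=\beta\mu+\chi\nu,\qquad\text{where}\quad \beta=\omega^2\|u_0\|_B^2\leq\omega^2\kappa\|u_0\|^2.
\end{equation}

Scale the vectors of Lemma~\ref{lem:eig} so that $\|p^{(j)}\|_{\T(\mu)}=1$, and put $y^{(j)}_k=\sum_{h=0}^mp^{(j)}_hy_{k+h}$. By \eqref{span}, $\sum_k\|y_k^{(j)}\|^2=\alpha$ and $\sum_k\|y_k^{(j)}\|_B^2=\beta+\chi\sigma_j$. Since $\sigma_{m+1}=K\sigma_1$, the unknown $\chi$ cancels in the combination
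\begin{equation}\label{key}
\sum_{k\in\Z}\|y_k^{(m+1)}\|^2_{\kappa I-B}+K\sum_{k\in\Z}\|y_k^{(1)}\|^2_{B-I}+(K-\kappa)\alpha=(K-1)\beta.
\end{equation}
Every term on the left is nonnegative.

If $K>\kappa$, then \eqref{key} gives $\alpha\leq(K-1)\beta/(K-\kappa)$. Also $y_k=t^{k-N}y_N$ for $k\geq N$, so
\[
\|y_N\|^2\leq(1-t^2)\gamma_0=\alpha(1-t^2)\mu_0=\frac{(2-\omega)\alpha}{\omega(1-r^2)}.
\]
Together with \eqref{span}, this gives the stated constant.

If $K=\kappa$, keep only the terms $k=N$ in \eqref{key}. Here $y_N^{(j)}=p^{(j)}(t)y_N$. Using $K\geq1$ and $(\kappa I-B)+(B-I)=(\kappa-1)I$ gives $\min_jp^{(j)}(t)^2\,\|y_N\|^2\leq\beta$. The minimum is positive by Lemma~\ref{lem:eig}, so $C=\omega^2\kappa/\min_jp^{(j)}(t)^2$ suffices.
\end{proof}

The same two eigenvalues give a sequence that attains the bound.

\begin{lemma}\label{lem:lower}
Suppose that $K_m(r)=\kappa$, and let $B=I_m\oplus\kappa I_m$. There is a sequence in $\R^{2m}$ that satisfies \eqref{orth} and has $\|u_k\|=r^k\|u_0\|>0$ for all $k$. The corresponding run uses no optional directions at iterations $k\geq m-1$.
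\end{lemma}
\begin{proof}
Put $\gamma'=\sigma_{m+1}\mu-\nu$ and $\gamma''=\nu-\sigma_1\mu$. By Lemma~\ref{lem:eig}, $\T(\gamma')$ is positive semidefinite of rank $m$, so it is the Gram matrix of vectors $w_0,\dots,w_m$ that span $\R^m$. The lists $(w_0,\dots,w_{m-1})$ and $(w_1,\dots,w_m)$ have the same Gram matrix. Hence some orthogonal $Q$ satisfies $Qw_h=w_{h+1}$ for $0\leq h<m$. For $k\in\Z$ let $u_k'=r^kQ^kw_0$, so that $\ip{u_k'}{u_j'}=r^{k+j}\gamma'_{k-j}$ when $|k-j|\leq m$. Construct $u_k''$ from $\gamma''$ in the same way, and put $u_k=(u_k',u_k'')$.

Then $\|u_k\|=r^k\|u_0\|>0$. Since
\[
\gamma'+\gamma''=(\sigma_{m+1}-\sigma_1)\mu,\qquad \gamma'+\kappa\gamma''=(\kappa-1)\nu,
\]
one has, for $-1\leq d\leq m-1$,
\[
\ip{v_k}{u_{k-d}}=r^{2k+1}(\sigma_{m+1}-\sigma_1)(\Delta\mu)_d,\qquad \ip{v_k}{Bu_{k-d}}=r^{2k+1}(\kappa-1)(\Delta\nu)_d.
\]
So \eqref{orth} follows from Lemma~\ref{lem:delta}.

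The vectors $w_0,\dots,w_{m-1}$ are independent, since otherwise all $Q^hw_0$ would lie in a space of dimension less than $m$. Thus, for $k\geq m-1$, both $(u_j')_{j\in J_k}$ and $(u_j'')_{j\in J_k}$ are bases of $\R^m$. As $\kappa\neq1$, the $2m$ vectors $u_j,Bu_j$ with $j\in J_k$ are independent, and the required directions span a space of dimension $2m-1$. This space is all of $\Sk$, because $\Sk$ is orthogonal to $v_k$, and $v_k\neq0$ as $r>|\tau|$.
\end{proof}

These lemmas combine to give the main result.

\begin{theorem}\label{thm:main}
Fix $\ell\in\R$, $\omega\in(0,2)$ and $m\geq1$. The function $K_m$ is strictly increasing, so $\rho=\rho_m(\kappa,\omega)$ is the unique root of $K_m(r)=\kappa$ if there is one, and $\rho=|1-\omega|$ otherwise. This number is the exact worst-case rate, in the following sense.
\begin{itemize}
\item[(i)] Every run with memory $m$ satisfies, for all $r\in(\rho,1)$ and $k\geq0$,
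\begin{equation}\label{mainbound}
E_k\leq\frac{\omega(2-\omega)}{1-r^2}\cdot\frac{\kappa\,(K_m(r)-1)}{K_m(r)-\kappa}\;r^{2k}E_0.
\end{equation}
If $\rho>|1-\omega|$, then also $E_k\leq C\rho^{2k}E_0$, where $C$ depends only on $m$, $\omega$ and $\kappa$.
\item[(ii)] If the smallest and largest eigenvalues of $\tA$ have multiplicity at least $m$, then some run with memory $m$ has $E_0>0$ and $E_k=\rho^{2k}E_0$ for all $k$. This run uses no optional directions at iterations $k\geq m-1$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that $r<r'$ and $K_m(r)\geq K_m(r')$. Apply Lemma~\ref{lem:lower} at $r'$ and Lemma~\ref{lem:upper} at $r$, both with $K_m(r')$ in place of $\kappa$. This gives $(r')^{2N}\leq Cr^{2N}$ for all $N$, which is false. So $K_m$ is strictly increasing. By Lemma~\ref{lem:small} it tends to infinity as $r\to1$, and the description of $\rho$ follows by continuity.

Part (i) now follows from Lemmas~\ref{lem:orth} and~\ref{lem:upper}. If $\rho>|\tau|$, part (ii) follows from Lemmas~\ref{lem:orth} and~\ref{lem:lower}, by placing $u_k'$ and $u_k''$ in the two extreme eigenspaces. If $\rho=|\tau|$, take $u_0$ to be an eigenvector of $B$ and $\Sk=\operatorname{span}\{u_0\}$, so that $u_k=\tau^ku_0$.
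\end{proof}

The next result shows how memory and relaxation interact.

\begin{corollary}\label{cor:order}
Let $m\geq2$ and $\Gamma=\min\{\omega,\ 2-\omega,\ \kappa^{-1/2},\ (m+1/\omega)/\kappa\}$. Then
\begin{equation}\label{order}
\Gamma/5\leq1-\rho_m(\kappa,\omega)\leq4\Gamma.
\end{equation}
Moreover, for fixed $m$,
\[
\lim_{\kappa\to\infty}\sqrt\kappa\,\sup_{0<\omega<2}\big(1-\rho_m(\kappa,\omega)\big)=c_m:=2\cos\frac\pi{2m},
\]
and the choice $\omega=c_m/\sqrt\kappa$ achieves this limit.
\end{corollary}
\begin{proof}
Put $\delta=1-r$, $M=m+1/\omega$ and $\Lambda=\tan(m\theta_1/2)/\tan(\theta_1/2)$. The angles $m\theta_1/2$, $\phi_r(\theta_1)/2$ and $\phi_t(\theta_1)/2$ are positive and sum to $\pi/2$. So $\Lambda\geq m$ by convexity of the tangent, and the pairwise products of the three tangents sum to $1$. That is,
\[
\big((1+r)(1+t)+2\omega\Lambda\big)\tan^2(\theta_1/2)=(1-r)(1-t).
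\]
Substituting this into $\sigma_1=\delta^2+4r\sin^2(\theta_1/2)$ gives
\begin{equation}\label{sigma1}
\sigma_1=\delta^2+\frac{2\delta(\omega-\delta)}{2+\omega(\Lambda-1)}=\frac{2\delta+(\Lambda-1)\delta^2}{2/\omega+\Lambda-1}.
\end{equation}

The last denominator is at least $M/2$, so $\sigma_1\leq\delta^2+4\delta/M$. If $m\theta_1\leq\pi/2$, then $\Lambda\leq4m/\pi\leq2m$, and \eqref{sigma1} gives $\sigma_1\geq\delta/M$. Otherwise $\pi/(2m)<\theta_1<\pi/2$, so $\sqrt{\sigma_1}=|e^{i\theta_1}-r|\geq\sin\theta_1\geq1/m$. Since always $\sqrt{\sigma_1}\geq\delta$, again $\sigma_1\geq\delta/M$. Also $1\leq\sigma_{m+1}\leq4$ by Lemma~\ref{lem:small}. With $F(\delta)=\max\{\delta^2,\delta/M\}$, it follows that
\[
\frac1{5F(\delta)}\leq K_m(1-\delta)\leq\frac4{F(\delta)}\qquad\text{for }0<\delta<\min\{\omega,2-\omega\}.
\]
Let $\delta_0=\min\{\kappa^{-1/2},M/\kappa\}$, so that $F(\delta_0)=1/\kappa$. As $F(\delta)/\delta$ is nondecreasing, $K_m\geq\kappa$ when $\delta\leq\delta_0/5$, and $K_m<\kappa$ when $\delta>4\delta_0$. This proves \eqref{order}.

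Now fix $m$ and let $\omega\to0$. Since $r,t\in(1-\omega,1)$, both $\phi_r$ and $\phi_t$ tend to $\pi$ on compact subsets of $(0,\pi]$, uniformly in $r$. By \eqref{phase}, $\theta_1\to0$ and $\theta_{m+1}\to(m-1)\pi/m$. Hence $\Lambda\to m$ and $\sigma_{m+1}\to c_m^2$, and \eqref{sigma1} gives $\sigma_1/(\omega\delta)\to1$, all uniformly in $r$. Therefore
\[
1-\rho_m=\min\Big\{\omega,\ \frac{c_m^2+o(1)}{\omega\kappa}\Big\}\qquad\text{as }\omega\to0,\text{ uniformly in }\kappa.
\]
For $\omega\leq\kappa^{-1/4}$ and $\kappa\to\infty$, this minimum is at most the geometric mean $(c_m+o(1))/\sqrt\kappa$, and it is asymptotic to that value at $\omega=c_m/\sqrt\kappa$. For $\omega>\kappa^{-1/4}$, \eqref{order} gives $1-\rho_m=O(\kappa^{-3/4})$.
\end{proof}

\section{Algorithms that fit the scheme}\label{sec:algs}

\subsection{Relaxed gradient methods with arbitrary further directions}

The case $m=1$ covers every algorithm in the framework of \cite{MMT}. A direct argument improves the constant here.

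\begin{corollary}\label{cor:one}
One has $\rho_1(\kappa,\omega)=\max\{|1-\omega|,q\}$, and this rate is attained for every $\tA$. If $|1-\omega|\neq q$, then every run with memory $1$ satisfies
\[
E_k\leq\frac{q+|1-\omega|}{\big|q-|1-\omega|\big|}\,\rho_1^{2k}E_0.
\]
\end{corollary}
\begin{proof}
The first sentence follows from Lemma~\ref{lem:small}(i) and Theorem~\ref{thm:main}. Write $\rho=\rho_1$, $G=I-2B/(\kappa+1)$ and $H=\rho^2I-\tau G$. Then $\|G\|\leq q$, so $H$ and $H_\pm=(\rho\pm\tau)(\rho I\pm G)$ are positive semidefinite. Expanding both sides shows that
\[
\|u_{k+1}\|_H^2-\rho^2\|u_k\|_H^2+\tfrac12\|u_{k+1}-\rho u_k\|^2_{H_+}+\tfrac12\|u_{k+1}+\rho u_k\|^2_{H_-}=2\rho^2\ip{v_k}{u_{k+1}-Gu_k}.
\]
The right side is zero by \eqref{orth}. Hence $\|u_k\|_H^2\leq\rho^{2k}\|u_0\|_H^2$. The eigenvalues of $H$ lie between $\rho^2-|\tau|q$ and $\rho^2+|\tau|q$, and the ratio of these numbers is the stated constant.
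\end{proof}

By \eqref{oldrate}, $c(\omega)=q^2+\tau^2(1-q^2)=\tau^2+q^2(1-\tau^2)$, which exceeds $\rho_1^2$ whenever $\omega\neq1$. In particular, relaxation has no effect on the worst-case rate throughout $2/(\kappa+1)\leq\omega\leq2\kappa/(\kappa+1)$.

\subsection{Methods with momentum and acceleration}

For $m=2$ the required directions are $\g_k$, $\g_{k-1}$ and $x_k-x_{k-1}$. As noted in \cite{MMT}, they span the directions of Nesterov's method \cite{Nesterov}, and with $\omega=1$ and no optional directions they give CG. By Lemma~\ref{lem:small}(ii), $\rho_2$ is the root in $(|1-\omega|,1)$ of
\begin{equation}\label{rho2}
\omega(1-r^2)(\kappa+1)^2=\kappa(1+\omega+r^2)^2
\end{equation}
when there is one. At $\omega=1$ this gives $1-\rho_2\sim9/(2\kappa)$. By Theorem~\ref{thm:main}(ii), an optional direction in the first iteration alone can slow CG to this rate. Under-relaxation rules out such behaviour.

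\begin{corollary}\label{cor:acc}
Let $m\geq2$ and $0<\omega\leq\kappa^{-1/2}$. Every run with memory $m$ satisfies
\[
(1-\omega)^{2k}E_0\leq E_k\leq3\kappa(1-\omega)^{2k}E_0.
\]
In particular, $E_k\leq\epsilon E_0$ for all $k\geq\ln(3\kappa/\epsilon)/(2\omega)$.
\end{corollary}
\begin{proof}
The eigenvalues of $I-\omega\Pi_k$ lie in $\{1,\tau\}$, so \eqref{proj} gives the lower bound. A run with memory $m$ also has memory $2$, so take $m=2$ and let $r\downarrow\tau$. By Lemma~\ref{lem:small}(ii), $\sigma_1\to\omega^2$ and $\sigma_3\to2-\omega$. So $K_2(r)\to(2-\omega)/\omega^2>\kappa$, and $\rho_2=\tau$. The constant in \eqref{mainbound} tends to
\[
\kappa\,\frac{2-\omega-\omega^2}{2-\omega-\kappa\omega^2}\leq\kappa\,\frac{(1-\omega)(2+\omega)}{1-\omega}\leq3\kappa.\qedhere
\]
\end{proof}

The relaxed iterate is a geometrically weighted average of the earlier subspace minimizers and $x_0$, much like the averaged sequence in methods of Nesterov's type. For $\ell\in\{0,\frac12\}$ the three required directions cost one new product with $\tA$ per iteration, because $\tA(x_k-x_{k-1})=\g_k-\g_{k-1}$.

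The previous gradient cannot be dropped from Corollary~\ref{cor:acc}. With only the two heavy-ball directions required, no choice of $\omega$ guarantees acceleration.

\begin{proposition}
For every $\kappa>1$ and $\omega\in(0,2)$, there are a problem in $\R^4$ with condition number $\kappa$ and a run with memory $1$, with $x_k-x_{k-1}\in\col(P^{-1}W_k)$ for all $k\geq1$, such that $E_0>0$ and $E_k=r^{2k}E_0$ for some $r\geq1-16/\kappa$.
\end{proposition}
\begin{proof}
If $\omega\geq1$, then $1-\rho_2\leq12/\kappa$ by \eqref{order}. If $\omega<8/\kappa$, then $1-\rho_2\leq\omega<8/\kappa$. In both cases Theorem~\ref{thm:main}(ii) supplies the run. So let $8/\kappa\leq\omega<1$. Define $r\in(\tau,1)$ by $\omega q^2(1-r^2)=2(1-q^2)(r^2-\tau^2)$, that is,
\[
1-r^2=\frac{2(1-q^2)\,\omega(1+\tau)}{\omega q^2+2(1-q^2)}.
\]
Since $2(1-q^2)\leq8/\kappa\leq\omega$, the denominator lies between $\omega$ and $\omega(1+q)$. Hence $1-r\leq1-r^2\leq16/\kappa$, and $1-r\geq(1-r^2)/2\geq(1-q)(1+\tau)$. The latter says that $r+\tau\leq q(1+\tau)$. With $t=\tau/r$, it follows that
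\[
0<\psi:=\frac{r^2-\tau^2}{qr(1+\tau)}\leq1-t.
\]

Let $Q_\pm$ be plane rotations whose angles have cosines $t\pm\psi$, and choose $w_\pm\in\R^2$ with $\|w_\pm\|^2=(1\pm q)/2$. Put $B=I_2\oplus\kappa I_2$ and $u_k=r^k(Q_+^kw_+,Q_-^kw_-)$. Then
\[
\ip{v_k}{Bu_k}=\tfrac12r^{2k+1}\psi\big(1+q-\kappa(1-q)\big)=0.
\]
Also $\ip{u_k}{u_j}=r^{k+j}\gamma_{k-j}$, where $\gamma_0=1$, $\gamma_1=t+q\psi$ and $\gamma_2=2(t^2+2qt\psi+\psi^2)-1$. The definitions of $\psi$ and $r$ give
\[
r(1-t^2)=q\psi(1+\tau),\qquad 2r\psi^2=q\psi(1+r^2-2\tau).
\]
These imply $(\Delta\gamma)_{-1}=(\Delta\gamma)_0=(\Delta\gamma)_1=q\psi$. So $v_k$ is orthogonal to $Bu_k$, $u_{k+1}-u_k$ and $u_k-u_{k-1}$. Taking $\Sk$ to be their span gives the run, as in Lemma~\ref{lem:orth}.
\end{proof}

\subsection{Forsythe $s$-gradient methods}

Let $T_s$ be the Chebyshev polynomial of degree $s\geq1$, and put
\[
q_s=\frac1{T_s(1/q)},\qquad \kappa_s=\frac{1+q_s}{1-q_s}.
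\]
The lower bound below combines Lemma~\ref{lem:lower} with the classical worst-case weights for CG \cite{Greenbaum}.

\begin{corollary}
Consider runs with memory $m$ for which $\col(P^{-1}W_k)$ also contains $\tA^h\g_j$ for all $0\leq h<s$ and $j\in J_k$. The upper bounds of Theorem~\ref{thm:main} and Corollaries~\ref{cor:one} and~\ref{cor:acc} hold with $\kappa_s$ and $q_s$ in place of $\kappa$ and $q$. The rate $\rho_m(\kappa_s,\omega)$ is attained on a problem of dimension $m(s+1)$ and condition number $\kappa$.
\end{corollary}
\begin{proof}
Let $G(\lambda)=q_sT_s\big((\kappa+1-2\lambda)/(\kappa-1)\big)$, so that $G(0)=1$ and $|G|\leq q_s$ on $[1,\kappa]$. The matrix $B_s=(I-G(B))/(1-q_s)$ has spectrum in $[1,\kappa_s]$, and $B_su_j\in\Sk$ for $j\in J_k$. So \eqref{orth} holds with $B_s$ in place of $B$, which is all that the upper bounds use.

If $\rho_m(\kappa_s,\omega)=|\tau|$, start at an eigenvector. Otherwise let $u_k=(u_k',u_k'')$ be the sequence of Lemma~\ref{lem:lower} for $\kappa_s$. Let $1=\lambda_0<\dots<\lambda_s=\kappa$ be the points with $G(\lambda_j)=(-1)^jq_s$, and let $L_j$ be the value at $0$ of the $j$th Lagrange polynomial for these points. Its sign is $(-1)^j$. Let $S'$ and $S''$ be the sums of $|L_j|$ over even and odd $j$. Interpolating $1$ and $G$ gives $S'-S''=1$ and $q_s(S'+S'')=1$, so $S'/S''=\kappa_s$.

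Put $B=\bigoplus_j\lambda_jI_m$. Define an isometry $V:\R^{2m}\to\R^{m(s+1)}$ by letting block $j$ of $V(u',u'')$ be $(|L_j|/S')^{1/2}u'$ for even $j$, and $(|L_j|/S'')^{1/2}u''$ for odd $j$. For $1\leq h\leq s$, interpolating $\lambda^h$ gives $\sum_jL_j\lambda_j^h=0$. Hence $V^TB^hV$ is a multiple of $I_m\oplus\kappa_sI_m$, and $(Vu_k)$ satisfies \eqref{orth} for each of $B,\dots,B^s$. The construction in Lemma~\ref{lem:orth}, with the vectors $B^hVu_j$ added to $\Sk$, gives the run.
\end{proof}

For $m=1$ the exact rate is $\max\{|1-\omega|,q_s\}$. It is attained by the relaxed $s$-gradient method itself: $B_sV=V\operatorname{diag}(1,\kappa_s)$, so by Lemma~\ref{lem:lower} each step of the run above is a multiple of $B_sVu_k$. For $s=2$ and $\omega\neq1$, the square of this rate is strictly smaller than the factor $(1-\omega)^2+\omega(2-\omega)q_2^2$ of \cite[Theorem~2.8]{BGO}.

\subsection{General norms}

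The matrix $\tA^{2\ell-1}$ may be replaced by any symmetric positive definite $H$ that commutes with $\tA$. With $u_k=H^{1/2}\g_k$ and $\Sk=H^{1/2}\tA\col(P^{-1}W_k)$, equation \eqref{proj} and Lemma~\ref{lem:orth} are unchanged. All the results therefore hold for the general norms discussed in \cite{MMT}.

\section{Numerical values of the rates}\label{sec:num}

The table evaluates \eqref{oldrate}, \eqref{rho2} and Corollaries~\ref{cor:one} and~\ref{cor:acc} at $\kappa=10^4$. The entries come from these formulas and not from experiments. Larger entries mean faster convergence.

\begin{center}
\begin{tabular}{c|ccc}
$\omega$ & $1-\sqrt{c(\omega)}$ & $1-\rho_1$ & $1-\rho_2$\\ \hline
$1$ & $2.0\times10^{-4}$ & $2.0\times10^{-4}$ & $4.5\times10^{-4}$\\
$0.5$ & $1.5\times10^{-4}$ & $2.0\times10^{-4}$ & $6.2\times10^{-4}$\\
$0.1$ & $3.8\times10^{-5}$ & $2.0\times10^{-4}$ & $2.2\times10^{-3}$\\
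$0.01$ & $4.0\times10^{-6}$ & $2.0\times10^{-4}$ & $1.0\times10^{-2}$
\end{tabular}
\end{center}

As $\omega$ decreases through these values, the earlier bound deteriorates, the exact rate for $m=1$ stays the same, and the exact rate for $m=2$ improves.

\section{Conclusion}\label{sec:conc}

The worst-case rate of the Flexible Scheme has been determined for every condition number, relaxation parameter and memory length. In the original setting, the loss from relaxation in \eqref{oldrate} disappears unless $|1-\omega|>q$. Once the previous gradient and the previous step are kept, a relaxation parameter of order $\kappa^{-1/2}$ guarantees a rate of the same order as that of CG, whatever other directions are used. This choice needs an estimate of $\kappa$. The rates are exact for each class of methods as a whole, so a particular member, such as CG, can be faster. The constants in front of the rates are not claimed to be optimal.

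\end{document}
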